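# The Optimal Linear Rate for Composition Optimization When Sample Indices Are Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction makes strongly convex finite-sum composition optimization converge linearly. Huo, Gu, Liu and Huang obtained the query complexity $O((n+\kappa^3)\log\frac1\varepsilon)$ with a nonsmooth regularizer, improving on the sublinear rate of ASC-PG. Their method chooses which component to query, whereas ASC-PG receives a random component without its index. In this paper, we determine how far linear convergence can be taken when the index is hidden. If each random component may be evaluated at two points, the optimal query complexity at constant success probability is
$$\tilde\Theta\Big(n^2+\big(n+\min\{\kappa^2,\ n^{3/2}\sqrt\kappa\}\big)\log\tfrac1\varepsilon\Big).$$
The lower bound holds for all randomized algorithms, and for the inner or the outer sum alone. It rules out acceleration for $\kappa\le n$. For $\kappa\ge n$, it exceeds the cost of the accelerated full gradient method with indices by a factor $\tilde\Omega(\sqrt n)$. The upper bound shows that, for $\kappa\le n$, the known $n^2$ cost of hidden indices is paid once rather than in every epoch. In that range we also attain the optimal linear rate with the original one-point oracle of ASC-PG.

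## 1 Introduction

Composition problems arise in policy evaluation and risk-averse learning [1, 2]. Their finite-sum form is
$$\min_{x\in\mathbb R^N}H(x)=f(x)+h(x),\qquad f(x)=\frac1{n_1}\sum_{i=1}^{n_1}F_i\Big(\frac1{n_2}\sum_{j=1}^{n_2}G_j(x)\Big),\tag{1}$$
where $G_j:\mathbb R^N\to\mathbb R^M$ and $F_i:\mathbb R^M\to\mathbb R$ are smooth and possibly nonconvex, and $h$ is closed and convex. We write $F$ and $G$ for the two averages and put $n=\max\{n_1,n_2\}$. We consider strongly convex $f$ with condition number $\kappa$.

Wang, Liu and Fang [2] proposed ASC-PG, whose error after $T$ queries is $O(T^{-4/5})$, or $O(T^{-1})$ for linear inner maps. Huo, Gu, Liu and Huang [1], following Lian, Wang and Liu [3], proposed VRSC-PG and obtained the rate $\rho^{T/(n_1+n_2+\kappa^3)}$ with $\rho<1$. The comparison in [1] counts queries to a Sampling Oracle for both methods, but the two oracles differ. The oracle of [1] takes an index as input. The oracle of [2] draws the index itself and does not report it. We ask how much of the improvement is available without indices.

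**Table 1.** Query complexity for strongly convex problems. The oracles are defined in Section 2.1.

| Result | Oracle | Problem | Queries |
|---|---|---|---|
| ASC-PG [2] | hidden, one point | (1) | polynomial in $1/\varepsilon$ |
| VRSC-PG [1] | indexed | (1) | $O((n+\kappa^3)\log\frac1\varepsilon)$ |
| CIVR [4] | indexed | (1), $n_1=1$ | $O((n+\sqrt n\,\kappa)\log\frac1\varepsilon)$ |
| Accelerated Q-SVRG [7] | hidden, two points | sum of convex terms | $\tilde O((n^2+n\sqrt\kappa)\log\frac1\varepsilon)$ |
| Lower bound [6, 7] | hidden | sum of convex terms | $\tilde\Omega(n^2+\sqrt{n\kappa}\log\frac1\varepsilon)$ |
| **Theorems 1 and 2** | hidden, two points | (1) | $\tilde\Theta(n^2+(n+\min\{\kappa^2,n^{3/2}\sqrt\kappa\})\log\frac1\varepsilon)$ |
| **Theorem 3** | hidden, one point | (1) | $\tilde O(n^2\kappa^2+(n+\kappa^2)\log\frac1\varepsilon)$ |

The closest earlier work treats ordinary sums of convex functions. Arjevani [6] proved that hidden indices force $\Omega(n^2)$ queries. Arjevani, Daniely, Jegelka and Lin [7] recovered full gradients by rounding empirical frequencies, which gives linear convergence at a cost of $\tilde O(n^2)$ per epoch. In their lower bound, the coefficient of $\log\frac1\varepsilon$ is inherited from the indexed model. It therefore does not show that hidden indices slow down the linear rate.

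For nonconvex components with indices, Zhou and Gu [8] proved lower bounds with the term $n^{3/4}\sqrt\kappa$ for linear-span methods under average smoothness. Peng, Tang and Jia [9] recently obtained tight bounds under individual smoothness for nonconvex and Polyak–Łojasiewicz objectives. They encode each stage of a gated chain in a slightly biased table of signs, and we borrow this idea. Two further difficulties arise here. First, a long gated chain must have a convex average. Second, a stage must cost about $n^2$ queries, so the signs used in earlier stages must not become substitutes for the indices.

In this paper, we construct a chain with both properties and prove the lower bound in Table 1. We then match it with a procedure that reuses exact counts across epochs. Our construction also draws on smoothed maximum functions [10] and on random hidden directions [11, 12].

## 2 Preliminary

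### 2.1 Sampling Oracles

The *one-point hidden-index oracle* is that of [2].

- Given $x$, it returns $(G_j(x),\nabla G_j(x))$ for a uniformly random $j$.
- Given $y$, it returns $\nabla F_i(y)$ for a uniformly random $i$.

Indices are drawn independently at each query and are not reported. The *two-point* oracle accepts two points and evaluates the same random component at both, as an inner iteration of VRSC-PG does. Our lower bound holds for the two-point oracle even if it also returns the values of $F_i$.

An algorithm knows $h$, the problem constants, and a point $x_0$ with $H(x_0)-H^*\le\Delta$, where $H^*=H(x^*)=\min H$. It may use arbitrary randomization and exact real arithmetic. It *reaches accuracy* $\varepsilon$ if its output satisfies $H(x)-H^*\le\varepsilon\Delta$ with probability at least $2/3$. We take $\varepsilon\le1/4$. Tildes hide powers of
$$\Lambda=\log\big(4n\kappa\log(1/\varepsilon)\big).$$

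### 2.2 Exact Means by Rounding

At a fixed point, each possible answer has probability $k/n$ for an integer $k$, its *multiplicity*. Here $n$ stands for the size of the sum in question. By Bernstein's inequality, each of the following holds with probability $1-e^{-C\Lambda}$, for any fixed $C$.

**(R1)** $O(n\Lambda)$ queries reveal all possible answers and estimate every multiplicity within a factor of two.

**(R2)** $O(nk\Lambda)$ queries, followed by rounding, determine every multiplicity that is at most $k$.

The case $k=n$ gives the exact mean and is the estimator of [7].

## 3 A Convex Chain with Hidden Keys

In this section, we construct the hard instance. It has $S$ blocks of $D$ links, so $K=SD$ links in total. Link $k$ has a variable $z_k\in\mathbb R^R$ and a key $\theta_k\in\{\pm1\}^R$. Put
$$\delta_k=4^{-\lfloor(k-1)/D\rfloor},\qquad b_k=10\sqrt R\sum_{l=k}^K\delta_l,\qquad a=14\sqrt R\,D,$$
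$$\nu_k=\sqrt{\|z_k\|^2+\delta_k^2},\qquad c_k=\langle\theta_k,z_k\rangle/\sqrt R,$$
and $\delta_{K+1}=0$. Note that $b_k+\delta_k/2\le a\delta_k$. Link $k$ is *closed* at $z$ if $c_k\le\nu_k/8$, and *open* otherwise.

**The average.** Let $P=\lceil\log_2K\rceil+2$. Let $\psi$ vanish on $(-\infty,0]$, with derivative $(2t)^P/2$ on $[0,\frac12]$, $1-(2-2t)^P/2$ on $[\frac12,1]$, and $1$ on $[1,\infty)$. Then $\psi$ is convex and $C^2$, and
$$(t-1)_+\le\psi(t)\le t_+,\qquad\psi''\le\min\{P,\ 4P\psi'+P/K\}.\tag{2}$$
For the last bound, consider $t\le1/4$ and $t\ge1/4$ separately. Starting from $g_0=-a$, define
$$\ell_{k,i}=b_k+\frac{\nu_k}2-\sqrt R\,\theta_{k,i}z_{k,i},\qquad g_k=g_{k-1}+\frac{\delta_k}R\sum_{i=1}^R\psi\Big(\frac{\ell_{k,i}-g_{k-1}}{\delta_k}\Big),$$
$$\Psi=\sum_{k=1}^K\delta_k(g_k-g_{k-1})=a+\sum_{k=1}^K(\delta_k-\delta_{k+1})g_k.$$
Thus $g_k$ is an average of $R$ smoothed maxima, each involving one new bit. A function of one bit is affine in that bit, so
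$$\delta_k(g_k-g_{k-1})=W_k+\sum_i\theta_{k,i}V_{k,i},\tag{3}$$
where $W_k$ and $V_{k,i}$ depend only on $z_{\le k}$ and $\theta_{<k}$. Explicitly,
$$V_{k,i}=\frac{\delta_k^2}{2R}\sum_{e=\pm1}e\,\psi\Big(\frac{b_k+\nu_k/2-e\sqrt R\,z_{k,i}-g_{k-1}}{\delta_k}\Big).$$
This affine dependence will let us store the key entirely in multiplicities.

**The gates.** Fix a $C^2$ function $\alpha:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$\tau_k=\Big(\sum_{l>k}(\|z_l\|-\delta_K/8)_+^2\Big)^{1/2},\qquad
\Gamma_k=\alpha\Big(\frac{g_{k-1}-b_k}{2\sqrt R\,\nu_k}\Big)\,\alpha\Big(\frac{8c_k}{\nu_k}\Big)\,\alpha\Big(\frac{32\sqrt R\,\tau_k}{\nu_k}\Big).$$

**The components.** Let $m\ge1$ satisfy $R(2m+1)\le n$. Fix a public table of $m$ rows in $\{\pm1\}^K$. For $i=1,\dots,R$, group $i$ consists of these rows, their negatives, and one secret row $(\theta_{1,i},\dots,\theta_{K,i})$.

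Give each row of each group to $\lfloor n/(R(2m+1))\rfloor$ components. Each row of each group then has a sampling probability $\omega$ with
$$\frac1{6Rm}\le\omega\le\frac1{2Rm}.$$
The remaining components receive group $1$ and the zero row. If component $j$ has group $i(j)$ and row $\xi_j$, define
$$\Psi_j=\Psi+\sum_{k=1}^K\Gamma_k\Big(\frac{\xi_{j,k}}\omega V_{k,i(j)}-\sum_i\theta_{k,i}V_{k,i}\Big).\tag{4}$$
We will show that the gates have disjoint supports. An evaluation of $\Psi_j$ therefore exposes at most one entry of its row, and two entries do not distinguish the secret row from the public ones.

## 4 Complexity Analysis

We use the following assumptions, with operator norms for matrices.

**Lipschitz and bounded gradients (Assumption 1).** Every $\nabla F_i$ is $L_F$-Lipschitz and bounded by $B_F$. Every $\nabla G_j$ is $L_G$-Lipschitz and bounded by $B_G$.

**Strong convexity (Assumption 2).** The function $f$ is $\mu$-strongly convex on $\operatorname{dom}h$.

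We set $L=B_G^2L_F+B_FL_G$ and $\kappa=L/\mu$. The constant $L$ is a valid choice of $L_f$ in [1]. We impose strong convexity only on $\operatorname{dom}h$ because on all of $\mathbb R^N$ it would contradict bounded gradients. On our hard instances, $\kappa$ agrees with the condition number of [1] for this choice of $L_f$.

### 4.1 Lower Bound

The first lemma says that an accurate solution must open every link.

**Lemma 1.** The function $\Psi$ is convex and has a $28P$-Lipschitz gradient. Let $\mu=1/(40aD)$ and $\Phi=\Psi+\frac\mu2\|\cdot\|^2$. Then $\Phi(0)-\min\Phi\le2a$. Every point with a closed link is at distance at least $6\delta_K$ from the minimizer of $\Phi$.

**Lemma 2.** The gates have pairwise disjoint supports. The functions $\Psi_j$ average to $\Psi$, and each has an $O(mR(P+R))$-Lipschitz gradient.

**Lemma 3.** Suppose link $k$ is closed at $z$ and $\tau_k(z)=0$. Then $\nabla_{z_l}\Psi_j(z)=0$ for $l>k$. Moreover, there is an $l\le k$, determined by $z_{\le k}$ and $\theta_{<k}$, such that $\Psi_j(z)$ and $\nabla\Psi_j(z)$ are determined by $z_{\le k}$, $\theta_{<k}$, $i(j)$ and $\xi_{j,l}$.

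Each link will cost about $m^2$ queries, while the condition number is about $mD^2$. Balancing the two gives our main result.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for $n,\kappa\ge C$ and $\varepsilon\le\kappa^{-3}$. Any algorithm with the two-point hidden-index oracle that reaches accuracy $\varepsilon$ on all instances satisfying Assumptions 1 and 2, in all dimensions, needs
$$\tilde\Omega\Big(n^2+\big(n+\min\{\kappa^2,n^{3/2}\sqrt\kappa\}\big)\log\tfrac1\varepsilon\Big)$$
queries. The hard instances have $B_F,B_G\le1$, and $h$ is the indicator of a ball.

**Corollary 1.** If a hidden-index method has complexity $\tilde O(\operatorname{poly}(n,\kappa)+(n+\kappa^p)\log\frac1\varepsilon)$, then $p\ge2$.

To see this, take $\kappa=n$ and let $\log\frac1\varepsilon$ be a large power of $n$.

**Remark 1.** The guarantee in [1] concerns the expected error. The example used for the $n^2$ term also gives
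$$\mathbb EH(x)-H^*\ge\tfrac\Delta4e^{-O(T/n^2)}$$
after $T$ queries, with $\kappa=O(1)$. Hence the rate of [1] cannot hold in expectation with hidden indices. The next subsection shows that it can be attained, and improved, in probability.

### 4.2 Upper Bounds

The next lemma replaces the full pass at the start of an epoch.

**Lemma 4.** Let $\phi_1,\dots,\phi_n$ be $1$-Lipschitz maps into a normed space, with average $\bar\phi$. Let $r_s=2^{-s}r_0$, and let $p_0,\dots,p_S$ be chosen adaptively with $\|p_{s+1}-p_s\|\le r_s$ and $\log S=O(\Lambda)$. With high probability, $\tilde O(n^2+nS)$ one-point queries in total produce integers $k_s\in[0,n]$ with $\sum_sk_s=\tilde O(n)$, and provide the following at each time $s$.

1. An estimate of $\bar\phi(p_s)$ with error at most $20r_s$.
2. In a Euclidean space, an estimate with error at most $r_s/A$, for $\tilde O(A^2)$ further queries ($A\ge1$).
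3. For any $p$ with $\|p-p_s\|\le r_s$, an unbiased estimate of $\bar\phi(p)$ with error $O((1+k_s)r_s)$, for one further query.

We combine it with recursive variance reduction [4, 5] and Catalyst acceleration [13].

**Theorem 2.** Under Assumptions 1 and 2, accuracy $\varepsilon$ can be reached with
$$\tilde O\Big(n^2+\big(n+\min\{\kappa^2,n^{3/2}\sqrt\kappa\}\big)\log\tfrac1\varepsilon\Big)$$
two-point hidden-index queries.

**Theorem 3.** Under Assumptions 1 and 2, accuracy $\varepsilon$ can be reached with $\tilde O(n^2\kappa^2+(n+\kappa^2)\log\frac1\varepsilon)$ one-point hidden-index queries.

By Theorem 1, the coefficient of $\log\frac1\varepsilon$ in Theorem 3 is optimal up to logarithmic factors when $\kappa\le n$.

## 5 Conclusion

We determined, up to logarithmic factors, the query complexity of strongly convex composition optimization with hidden indices and two-point queries. On the one-point oracle of ASC-PG, the coefficient $n+\kappa^3$ of VRSC-PG can be improved to $n+\kappa^2$ after a polynomial initial cost, and the exponent $2$ cannot be lowered. Two questions remain open. For $\kappa>n$, we have not matched the lower bound with one-point queries. Our hard components are nonconvex, as problem (1) permits, so the gap in [7] for sums of convex functions is not closed.

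## Appendix A. Lower Bound

### Proof of Lemma 1

The map $(g,\ell)\mapsto g+\delta\psi((\ell-g)/\delta)$ is convex and nondecreasing in both arguments. By induction every $g_k$ is convex, and hence so is $\Psi$. From (2),
$$\max\{g_{k-1},\ b_k-\delta_k+\nu_k/2-c_k\}\le g_k\le\max\{g_{k-1},\max_i\ell_{k,i}\}.\tag{5}$$

*Smoothness.* Let dots denote derivatives in a unit direction $v=(v_k)$. Let $\psi'_{k,i}$ and $\psi''_{k,i}$ be evaluated at $(\ell_{k,i}-g_{k-1})/\delta_k$, and put $p_k=\frac1R\sum_i\psi'_{k,i}$. Then
$$\dot g_k=(1-p_k)\dot g_{k-1}+\frac1R\sum_i\psi'_{k,i}\dot\ell_{k,i},\qquad\frac1R\sum_i\dot\ell_{k,i}^2\le\frac94\|v_k\|^2.$$
Jensen's inequality gives $\dot g_k^2\le(1-p_k)\dot g_{k-1}^2+\frac94\|v_k\|^2$. Summing over $k$,
$$\max_k\dot g_k^2\le\tfrac94,\qquad\sum_kp_k\dot g_{k-1}^2\le\tfrac94.\tag{6}$$
Next, $\ddot g_k=(1-p_k)\ddot g_{k-1}+E_k/\delta_k$, where
$$E_k=\frac1R\sum_i\Big[\psi''_{k,i}(\dot\ell_{k,i}-\dot g_{k-1})^2+\delta_k\psi'_{k,i}\ddot\ell_{k,i}\Big]\le5P\|v_k\|^2+2\Big(4Pp_k+\frac PK\Big)\dot g_{k-1}^2.$$
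The inequality uses (2) and $0\le\ddot\ell_{k,i}\le\|v_k\|^2/(2\delta_k)$. By (6), $\sum_kE_k\le28P$. Therefore
$$\ddot g_k\le\sum_{l\le k}\frac{E_l}{\delta_l}\le\frac{28P}{\delta_k},\qquad\ddot\Psi\le\sum_l\frac{E_l}{\delta_l}\sum_{k\ge l}(\delta_k-\delta_{k+1})\le28P.\tag{7}$$

*Initial gap.* We have $\Psi\ge0$ and $\Psi(0)\le a+b_1+\frac12\le2a$.

*The minimizer $z^*$.* We claim that $g_{sD}(z^*)\le-a4^{-s}$ for $s=0,\dots,S$. This is true for $s=0$. Suppose it holds for $s$ and fails for $s+1$, and put $\lambda=4^{-s}$. Since $g_k$ increases with $k$, the terms $(\delta_k-\delta_{k+1})g_k(z^*)$ with $k>sD$ sum to more than $-a\lambda^2/4$.

For every $k>sD$, replace $z_k^*$ by $6a\delta_k\theta_k/\sqrt R$. This makes $\ell_{k,i}\le-a\delta_k$. By (5), the new point has $g_{(s+1)D}\le-a\lambda$, and all later $g_k$ are negative. The same terms now sum to at most $-3a\lambda^2/4$, and the earlier terms are unchanged. The quadratic part of $\Phi$ rises by at most $20\mu a^2D\lambda^2=a\lambda^2/2$. So $\Phi$ decreases, a contradiction.

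Thus $g_K(z^*)<0$. If link $k$ is closed at $z$, then (5) gives $g_K(z)\ge b_k-\delta_k\ge9\delta_K$. By (6), $g_K$ is $\frac32$-Lipschitz, so $\|z-z^*\|\ge6\delta_K$. ∎

### Proof of Lemma 2

Suppose $c_k\le\nu_k/4$ and $\tau_k\le\nu_k/(16\sqrt R)$. Both conditions hold on the support of $\Gamma_k$. For $l>k$, (5) gives
$$g_{l-1}-b_l\ge b_k-b_l-\delta_k+\frac{\nu_k}4\ge9\sqrt R\,\delta_k+4\sqrt R\,\tau_k>4\sqrt R\,\nu_l,\tag{8}$$
where the last inequality uses $\nu_l\le\tau_k+2\delta_k$. So $\Gamma_l$ vanishes near such a point, and the supports are disjoint.

The entries of column $k$ in group $i$ sum to $\theta_{k,i}$. Hence the bracket in (4) averages to zero.

For smoothness, (2), (6) and (7) give
$$|V_{k,i}|\le\delta_k\nu_k,\qquad\|\nabla V_{k,i}\|=O(\delta_k),\qquad\|\nabla^2V_{k,i}\|=O(P).$$
Each factor of $\Gamma_k$ has the form $\alpha(w/\nu_k)$ and varies only where $\nu_k\le w\le2\nu_k$. In that region $\|\nabla w\|=O(\sqrt R)$, and $\nabla w$ has local Lipschitz constant $O((P+R)/\delta_k)$. For the first factor this follows from (6) and (7). In the second, $w$ is linear. In the third, $\tau_k$ is the distance to a convex set, so its gradient has local Lipschitz constant $O(1/\tau_k)=O(\sqrt R/\nu_k)$.

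It follows that $\|\nabla\Gamma_k\|=O(\sqrt R/\nu_k)$ and that $\nabla\Gamma_k$ has local Lipschitz constant $O((P+R)/(\delta_k\nu_k))$. By the product rule, $\Gamma_kV_{k,i}$ has an $O(P+R)$-Lipschitz gradient. Near any point at most one $k$ contributes to the sum in (4). Since $\omega^{-1}\le6Rm$, the claim follows. ∎

### Proof of Lemma 3

For either sign of the bit, $\ell_{l,i}\le b_l+2\sqrt R\nu_l$. By (8), both $g_l-g_{l-1}$ and $\Gamma_l$ therefore vanish near $z$ for every $l>k$.

The remaining terms depend on $z_{>k}$ only through the quantities $(\|z_l\|-\delta_K/8)_+^2$ with $l>k$. These vanish at $z$ together with their gradients. The terms of links $l<k$ do not involve $\theta_k$. By (3), link $k$ contributes
$$W_k+(1-\Gamma_k)\sum_i\theta_{k,i}V_{k,i}+\omega^{-1}\xi_{j,k}\Gamma_kV_{k,i(j)}.$$
At $z$, the last two factors of $\Gamma_k$ have value one and gradient zero. If $g_{k-1}-b_k\le2\sqrt R\nu_k$, the same is true of the first factor. Otherwise all $V_{k,i}$ vanish near $z$. In both cases the middle term has value and gradient zero.

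Finally, $z$ lies in the support of at most one gate $\Gamma_l$, so only the entry $\xi_{j,l}$ enters. ∎

### Proof of Theorem 1

We prove the three terms separately and take their maximum.

**Step 1: embedding a finite sum.** Let $f_1,\dots,f_n$ be $L'$-smooth with a $\mu$-strongly convex average, and take $x_0=0$. Choose a radius $\varrho\ge\max\{\|x^*\|,\max_j\|\nabla f_j(0)\|/L'\}$. In each family below, one radius works for all members and all dimensions.

Following the idea of [12], put $\sigma(x)=\alpha(\|x\|/\varrho)x$. The functions $f_j\circ\sigma$ have bounded gradients, are $O(L')$-smooth, and agree with $f_j$ on the ball of radius $\varrho$. Let $h$ be the indicator of that ball.

If $n=n_1$, use these functions as the outer components and let every $G_j$ be the identity. If $n=n_2$, use them as scalar inner components and let every $F_i$ be the identity. The condition number is $O(L'/\mu)$. The rescaling $f_j\mapsto t^2f_j(\cdot/t)$ with small $t$ makes $B_F,B_G\le1$ without changing it.

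It thus suffices to treat algorithms that see values and gradients of a random $f_j$ at two points of norm at most $2\varrho$. We fix the algorithm's random seed and regard its output as one last query.

**Step 2: the term $\min\{\kappa^2,n^{3/2}\sqrt\kappa\}\log\frac1\varepsilon$.** Let $R=\lceil256\ln n\rceil$, and draw the keys independently and uniformly. Let $U=(U_1,\dots,U_K)$ have $KR$ columns, supported on disjoint sets of $d$ coordinates, with independent entries $\pm d^{-1/2}$ there. Put $z=U^\top x$ and
$$f_j(x)=\Psi_j(U^\top x)+\tfrac\mu2\|x\|^2,$$
with $\mu$ as in Lemma 1.

*An ideal run.* Keep a stage counter $k$, initially $1$. When a query arrives, increase $k$ for as long as link $k$ is open at one of its points. The run *finishes* if $k$ exceeds $K$. Otherwise, answer the query with $z_{>k}$ replaced by zero.

By Lemma 3, a query proposed in stage $k$ does not depend on $U_{>k}$. Hoeffding's inequality and a union bound then show that, for large $d$, the following event has probability at least $0.99$: every point proposed in any stage $k$ has $\|z_l\|\le\delta_K/8$ for all $l>k$. On this event, each query advances the counter by at most one, and by Lemma 3 the ideal run equals the real run.

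*The cost of one stage.* Suppose $m>16\ln K+30$. In a random table, two given columns agree in between $m/4$ and $3m/4$ rows, except with probability $2e^{-m/8}$. So we can fix a table in which this holds for all pairs of columns. After the negated rows are added, any two distinct columns show each of the four sign patterns at least $m/4$ times.

Condition on $U$ and on the history at the moment stage $k$ is entered. The key $\theta_k$ is still uniform. By Lemma 3, an answer in this stage is a function of the past and of a triple $(i(j),\xi_{j,l},\xi_{j,l'})$, with $l,l'$ determined by the query and the earlier keys. This function does not depend on $\theta_k$. It is defined at every point, because link $k$ is closed there for one of the keys $\pm\theta_k$.

Compare the law of the triple with its law when $\theta_k$ is the all-ones vector. In each group, probability at most $\omega$ moves between two outcomes, each of probability at least $\omega m/4$. The conditional Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most
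$$2R\,\frac{\omega^2}{\omega m/4}\le\frac4{m^2}.$$
Let $q=\lfloor m^2/800\rfloor$. By the chain rule and Pinsker's inequality, the two laws of $q$ successive triples are within total variation distance $0.05$.

Under the reference law, the queries are independent of $\theta_k$. By Hoeffding's inequality, each point opens link $k$ with probability at most $e^{-R/128}\le n^{-2}$. Hence stage $k$ ends after at most $q$ answers with conditional probability at most $0.05+2(q+1)/n^2\le0.1$.

To finish with fewer than $Kq/2$ answers, more than half of the stages must be this short. By Markov's inequality this has probability at most $0.2$. If instead $m\le16\ln K+30$, take any table and use the fact that each query advances at most one stage. In both cases, finishing with probability $2/3$ requires $\Omega(Km^2/\log^2(2K))$ queries.

*Parameters.* Set $S=\lfloor\frac13\log_{16}\frac1\varepsilon\rfloor\ge1$. For $D\le\kappa$ we have $P+R=O(\Lambda)$. By Lemma 2, the condition number is then at most $C_0\Lambda^3mD^2$ for an absolute constant $C_0$. Put $\kappa'=\kappa/(C_0\Lambda^3)$.

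If $\kappa'<1$, then $\kappa^2=\tilde O(1)$ and Step 3 covers this term. Otherwise choose
$$m=\big\lfloor\min\{\kappa',n/(3R)\}\big\rfloor,\qquad D=\big\lfloor\sqrt{\kappa'/m}\big\rfloor.$$
Then $Km^2=SDm^2=\tilde\Omega(\min\{\kappa^2,n^{3/2}\sqrt\kappa\}\log\frac1\varepsilon)$.

If the run does not finish, some link is closed at the output. By Lemma 1 with $\Delta=2a$, the relative error is at least
$$\frac{18\mu\delta_K^2}{2a}>\frac{16^{-S}}{a^2D}\ge16^{-S}\kappa^{-2}\ge\varepsilon,$$
where we used $aD\le\kappa$ and $\varepsilon\le\kappa^{-3}$.

**Step 3: the term $n\log\frac1\varepsilon$.** A term of this order is known even with indices [9]. We include a short proof for our model.

Let $\gamma_k=(4n)^{-k}$, and let $K$ be the largest integer with $\gamma_{K+1}^2>4\varepsilon$. If $K<1$, Step 4 covers this term. Take scalar coordinates $z_k=\langle u_k,x\rangle$ along random directions as above, and define
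$$\phi=\sum_{k=1}^K\gamma_k^2\beta_k\sin(z_k/\gamma_k),\qquad\beta_1=1,\qquad\beta_k=1-\alpha(z_{k-1}/\gamma_k)\quad(k\ge2).$$
Its Hessian is tridiagonal with bounded entries. Let $f_1=\frac12\|x\|^2-\phi$, and let $f_j=\frac12\|x\|^2$ for $j>1$. For large $n$ the average is $\frac12$-strongly convex, the condition number is $O(1)$, and we may take $\Delta=1$.

At the minimizer, $nz_k=\gamma_k\beta_k\cos(z_k/\gamma_k)+O(\gamma_{k+1})$. Thus $|z_k|=O(\gamma_k/n)$, and induction gives $\beta_k=1$ and $z_k\ge2\gamma_{k+1}$ for all $k$.

If $|z_l|\le\gamma_{K+1}$ for all $l\ge k$, an answer involves only $u_1,\dots,u_k$. The ideal-run argument therefore shows that, with probability $0.99$, each draw of component $1$ reveals at most one new direction. Before $K$ such draws, the output has $|z_K|\le\gamma_{K+1}$, so its error is at least $\gamma_{K+1}^2/4>\varepsilon$. Among $nK/4$ queries, $K$ such draws occur with probability at most $1/4$. This gives the lower bound $\Omega(n\log\frac1\varepsilon/\log n)$.

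**Step 4: the term $n^2$, and Remark 1.** This is the biased-coin argument of [6]. Let $f_j(x)=x^2/2-\xi_jx$ with $\xi_1=\theta\in\{\pm1\}$. Let the other $\xi_j$ be equally many $+1$ and $-1$, with at most one zero. The minimizer is $\theta/n$, and we take $\Delta=1/(2n^2)$. Any point with error below $\Delta$ has sign $\theta$.

After $T$ queries, the divergence between the two transcripts is $O(T/n^2)$. Pinsker's inequality gives the lower bound $\Omega(n^2)$. The Bretagnolle–Huber inequality shows that, for one value of $\theta$, the sign is wrong with probability at least $\frac14e^{-O(T/n^2)}$. This proves Remark 1. ∎

## Appendix B. Upper Bounds

Each estimate below fails with probability at most $e^{-C\Lambda}$, for a constant $C$ of our choice. There are $e^{O(\Lambda)}$ estimates, so a union bound applies. An algorithm that exceeds its stated budget is stopped.

### Proof of Lemma 4

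*Classes.* At time $s$, join two indices if their values at $p_s$ are within $20r_s$. Call the connected components *classes*. At time $-1$ there is a single class.

Indices joined at time $s\ge1$ were within $20r_s+2r_{s-1}\le20r_{s-1}$ at time $s-1$. So the partitions become finer with time.

If $\|p-p_s\|\le r_s$, the time-$s$ class of $j$ can be read from $\phi_j(p)$. Indeed, the nearest value at $p_s$ is within $2r_s$ of $\phi_j(p_s)$, and so belongs to the same class.

*Counting.* Assume that the sizes of the classes at time $s-1$ are known. Apply (R1) at $p_s$. In each old class $\mathcal C$, choose a value $o$ at $p_s$ that maximizes the estimated number of members within $10r_s$ of it. The members within $20r_s$ of $o$ form the *core* of $\mathcal C$.

Let $k_s$ be the number of indices outside all cores. We know it within a factor of two. By (R2), $\tilde O(nk_s)$ queries determine all multiplicities outside the cores. The size of each core follows by subtraction from $|\mathcal C|$. Each core lies in a single new class, so the new class sizes are known as well.

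*Total cost.* Suppose that more than $4/5$ of $\mathcal C$ lies within $5r_s$ of $\phi_j(p_s)$, for some $j\in\mathcal C$. Then more than $1/5$ of $\mathcal C$ lies within $10r_s$ of $o$. The two balls meet, so $j$ is in the core.

Now let $j$ be outside the core at time $s$, and put $t=s+\lceil\log_2(20n)\rceil$. If $t\le S$, the time-$t$ class of $j$ has diameter at most $20nr_t\le r_s$ at $p_t$. Since $\|p_t-p_s\|\le2r_s$, it has diameter at most $5r_s$ at $p_s$. By the previous paragraph, its size is at most $\frac45|\mathcal C|$.

As in the usual analysis of union by size, such a decrease can occur only $O(\log n)$ times. Each index is therefore outside the cores at $O(\log^2(2n))$ times. This gives $\sum_sk_s=\tilde O(n)$ and the stated cost.

*Estimates.* For statement 1, replace each core value by its center $o$ and use the exact counts. The error of this estimate is the mean of an observable random vector of norm at most $20r_s$. Averaging samples of that vector and applying Lemma 6 gives statement 2.

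For statement 3, fix a value $o_{\mathcal C}$ at $p_s$ in each time-$s$ class. Sample $Y=\phi_j(p)$, find its class $\mathcal C(Y)$, and return
$$Y-o_{\mathcal C(Y)}+\frac1n\sum_{\mathcal C}|\mathcal C|\,o_{\mathcal C}.$$
This is unbiased. A class contains at most one core, so its diameter is at most $20(k_s+2)r_s$, which bounds the error. ∎

### One epoch

From now on, rescale $x$, $y$ and the objective so that $B_F=B_G=L=1$ and $\mu=1/\kappa$. Let $\Pi$ be the projection onto the unit ball. We estimate the averages of the three families
$$G_j(x),\qquad\nabla F_i(y),\qquad\nabla G_j(x)^\top\Pi v.\tag{9}$$
Each is $1$-Lipschitz in each argument. A *snapshot of accuracy $e$* at $x$ is a triple $(y,v,d)$ whose entries are within $e$ of $G(x)$, $\nabla F(y)$ and $\nabla G(x)^\top\Pi v$, respectively. It satisfies $\|d-\nabla f(x)\|\le3e$.

**Lemma 5.** Suppose that $H$ is $\lambda$-strongly convex with $\lambda\le1$, and that $H(x_0)-H^*\le\lambda r^2$. Given a snapshot of accuracy $\lambda r/36$ at $x_0$, with high probability $O(\Lambda/\lambda^2)$ two-point queries produce a point with error at most $\lambda r^2/4$.

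*Proof.* Let $x_{t+1}=\operatorname{Prox}_{h/2}(x_t-d_t/2)$ and $w_t=\|x_{t+1}-x_t\|$. If $w_t\le\lambda r/6$, return $x_{t+1}$. Otherwise, abort if $\sum_{l\le t}w_l^2>2\lambda r^2$. There are $O(1/\lambda)$ iterations.

If neither happens, update $y,v,d$ in this order, in the recursive manner of [4, 5]. To each, add the average of $b=\lceil C\Lambda/\lambda\rceil$ sampled differences of the corresponding map in (9) between its new and old arguments.

Every sampled difference has norm at most $2w_t$. The three accumulated errors are thus martingales with increments $O(\sqrt\lambda\,r/b)$ and total conditional variance $O(\lambda r^2/b)$. For large $C$, Lemma 6 keeps each below $\lambda r/36$. Hence $\|d_t-\nabla f(x_t)\|\le\lambda r/6$ throughout.

At an iteration that does not return, the proximal inequality and smoothness give
$$H(x_{t+1})\le H(x_t)-\tfrac32w_t^2+\tfrac{\lambda r}6w_t\le H(x_t)-\tfrac12w_t^2.$$
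So the procedure never aborts. At the returned point, $H$ has a subgradient of norm at most $3w_t+\lambda r/6\le2\lambda r/3$. By strong convexity the error is at most $2\lambda r^2/9$. ∎

### Proof of Theorem 2

*Case $\kappa\le n$.* Let $r_s=2^{-s}\sqrt{\Delta/\mu}$. Apply Lemma 5 with $\lambda=\mu$ for $S=O(\log\frac1\varepsilon)$ epochs. Epoch $s$ starts at a point $\tilde x_s$ with error at most $\mu r_s^2$, so $\|\tilde x_s-x^*\|\le\sqrt2r_s$.

Between consecutive snapshots, the arguments of all three families in (9) therefore move by $O(r_s)$. Apply Lemma 4 to each family, with radii enlarged by a constant factor and $A=O(\kappa)$. The snapshots cost $\tilde O(n^2+(n+\kappa^2)S)$ in total, and the epochs cost $\tilde O(\kappa^2S)$.

*Case $\kappa>n$.* Apply Lemma 7 with $\lambda=1/n$. It requires $O(\sqrt{\kappa/n}\log(\kappa/\varepsilon))$ subproblems. Start subproblem $k$ at $x_{k-1}$. Its initial error is at most
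$$H(x_{k-1})-H^*+\tfrac\lambda2\|x_{k-1}-x_{k-2}\|^2\le O(\kappa^2)\,\varepsilon_k,$$
by Lemma 7 and strong convexity, where $x_{-1}=x_0$.

Absorb the added quadratic into $h$. Then $O(\log(2\kappa))$ epochs of Lemma 5 solve the subproblem. Each epoch costs $\tilde O(n^2)$, including an exact snapshot by (R2). The total is $\tilde O(n^{3/2}\sqrt\kappa\log\frac1\varepsilon)$. ∎

### Proof of Theorem 3

Strong convexity and $\|\nabla f\|\le1$ imply that $\operatorname{dom}h$ has diameter at most $2\kappa$. Let $c$ be a small absolute constant. Then $O(\kappa\log(2\kappa))$ exact proximal gradient steps reduce the error to at most $\mu r_0^2$, where $r_0=\min\{c\mu,\sqrt{\Delta/\mu}\}$. By (R2), they cost $\tilde O(n^2\kappa)$.

Consider epoch $s$, with $r=2^{-s}r_0$ and a starting point $\tilde x_s$ of error at most $\mu r^2$. Restrict the problem to the ball $\|x-\tilde x_s\|\le2r$, which contains $x^*$.

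Apply Lemma 4 to the families $G_j$ and $\nabla G_j$ along the points $\tilde x_s$, with radii enlarged by a constant factor. This gives $y_s$ within $c\mu r$ of $G(\tilde x_s)$ and a matrix $J_s$ within $O(r)$ of $\nabla G(\tilde x_s)$. Apply it also to $\nabla F_i$ along the points $y_s$. Let $k_s$ be the sum of the three resulting counts.

Since $r\le c\mu$, throughout the ball the point $y(x)=y_s+J_s(x-\tilde x_s)$ satisfies
$$\|y(x)-G(x)\|\le c\mu r+O(r^2)=O(c\mu r),\qquad\|y(x)-y_s\|=O(r).$$
Statement 3 of Lemma 4 gives independent unbiased estimates $\hat J$ of $\nabla G(x)$ and $\hat v$ of $\nabla F(y(x))$. The error $e=\hat J^\top\hat v-\nabla f(x)$ then satisfies $\|\mathbb Ee\|=O(c\mu r)$ and $\|e\|\le\sigma_sr$, for some $1\le\sigma_s=O(1+k_s)$.

Run $T_s$ proximal stochastic gradient steps with this estimator and step size $\eta=1/(2\sigma_s\sqrt{T_s})$. The three-point inequality for the proximal step, convexity and smoothness give
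$$H(x_{t+1})-H^*\le\frac{\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2}{2\eta}+\eta\|e_t\|^2+\langle e_t,x^*-x_t\rangle.$$
Sum over $t$ and apply Azuma's inequality. With high probability, the average iterate has error
$$O\big(\sigma_sr^2\sqrt{\Lambda/T_s}+c\mu r^2\big).$$
This is at most $\mu r^2/4$ for small $c$ and a suitable $T_s=O(\sigma_s^2\kappa^2\Lambda)$. Take the average iterate as $\tilde x_{s+1}$.

Over $S=O(\log\frac1\varepsilon)$ epochs, Lemma 4 gives
$$\sum_s(1+k_s)^2=O\Big(S+n\sum_sk_s\Big)=\tilde O(S+n^2).$$
The total cost is therefore $\tilde O(n^2\kappa^2+(n+\kappa^2)S)$. ∎

## Appendix C. Other Lemmas

**Lemma 6** (Bernstein form of [14, Theorem 3.4])**.** Consider a martingale in a Euclidean space, started at zero. Suppose that, almost surely, its increments have norm at most $A$ and their conditional second moments sum to at most $V$. Then, with probability at least $1-2e^{-t}$, its norm stays below $O(\sqrt{Vt}+At)$, with an absolute constant.

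**Lemma 7** ([13, Theorem 3.1], with an upper bound $\Delta$ on the initial gap)**.** Let $H$ be $\mu$-strongly convex and $\lambda>0$. Put $q=\mu/(\mu+\lambda)$, $\varepsilon_k=\frac29\Delta(1-\sqrt q/2)^k$ and $w_0=x_0$. Let $x_k$ minimize $H(x)+\frac\lambda2\|x-w_{k-1}\|^2$ up to error $\varepsilon_k$, and set
$$w_k=x_k+\frac{1-\sqrt q}{1+\sqrt q}(x_k-x_{k-1}).$$
Then $H(x_k)-H^*\le\frac{32}q(1-\sqrt q/2)^{k+1}\Delta$.
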